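\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\im}{\operatorname{Im}}

\title{Sharp Accuracy Limits of Deterministic Learning\\ along a Generic Smooth Transient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a Gaussian radial-basis-function (RBF) network can be learned near one smooth trajectory, and how far from the trajectory that accuracy extends. The neurons have width $\eta$ and lie on a lattice of spacing $h$, the ideal weights are bounded, and the approximation error is at most $\be$. The results are asymptotic: $\eta$ and $\be$ tend to zero, $\eta/h$ is fixed, and $\log(1/\be)$ is at most a power of $\log(1/\eta)$. The trajectory is assumed to follow locally, within $O(\eta\be)$, an analytic arc with a generic tangent. With two states, the best worst-case error of the local weights is $\be^{\,\theta+o(1)}$, where $\theta=1/(1+\pi^2\eta^4/h^4)$. With $n\ge3$ states, no power of $\be$ is attainable: the logarithm of the best error is asymptotic to an explicit negative multiple of $\log^{1/(n-1)}(1/\be)$. The dependence of the weight and model errors on the distance from the trajectory is also found. With high gains, and with $\be$ below every power of $\eta$, extended deterministic learning attains these limits, and its local excitation condition holds automatically at a level that is determined sharply.
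\end{abstract}

\section{Introduction}
Deterministic learning (DL) uses the motion of a control system to identify its unknown dynamics with a localized RBF network. Its characteristic conclusion is that the weights of neurons near the trajectory approach small neighborhoods of their ideal values, so that the model is accurate in a region around the trajectory \cite{WangHill2006,WangHillBook}. The classical theory derives this from recurrence and the persistence of excitation (PE) of RBFs \cite{KNW}. Stored data can replace PE \cite{Chowdhary}. Yuan, Zhou, and Fu \cite{EDL} recently used this principle to develop extended deterministic learning (EDL), which reaches the same conclusion after one regulation transient under a local finite-time excitation (local FTE) condition.

These results leave open how small the neighborhoods can be and how wide the learned region is. Existing performance bounds are expressed through the excitation level of a selected group of neurons \cite{YuanWang,ZhengWang}, and results on partial excitation concern the excited subspace \cite{Cao}. Gaussian neurons, however, do not split cleanly into active and remote ones. A larger active group leaves less interference from the other neurons but has a lower excitation level. The closest mathematical result is due to Romero, Ulanovskii, and Zlotnikov \cite[Thm.~3.1]{RUZ}: a planar Gaussian lattice sum with bounded weights that vanishes on a line of irrational slope has all weights zero. That theorem concerns exact data and gives no error bound.

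This paper answers both questions for fine lattices and for trajectories that closely follow an analytic arc in a generic direction. The answer is governed by one explicit number $R$, the \emph{learning radius}. At a distance of $d<R$ neuron widths from the trajectory, the optimal errors are, up to factors $e^{o(R^2)}$,
\[
 e^{-(R^2-d^2)}\ \text{ for a weight},\qquad e^{-(R-d)^2}\ \text{ for the model},
\]
the latter for $d$ bounded away from zero. In the plane, $e^{-R^2}=\be^{\,\theta}$ with $\theta=1/(1+\pi^2\eta^4/h^4)$. Thus a model that is accurate to $\be$ on the trajectory can be guaranteed only to about $\be^{\,\theta}$ a fraction of a neuron width away. To our knowledge, this is the first sharp accuracy limit for local weight learning. It is also a sharp quantitative counterpart of the uniqueness theorem of \cite{RUZ}, valid for curved arcs and in every dimension $n\ge2$.

The proof projects the centers in a tube onto the tangent line. The projected points form a simple quasicrystal, a class of sets whose sampling properties were established by Matei and Meyer \cite{MM}. Distinguishing the neurons requires frequencies up to the Nyquist frequency of this set, and the Gaussian attenuates those frequencies. The learning radius balances this attenuation against the interference from outside the tube. Since the tube widens as $\be\to0$, the sampling constants must be controlled explicitly, which we do with the classical product method \cite{Levinson,DS}. A second theorem shows that, for very small $\be$, the EDL algorithm with suitable high gains attains the limit.

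Section~II recalls EDL and formulates the problem. Section~III proves the two theorems. Section~IV evaluates them for the double integrator of \cite{EDL}, and Section~V gives conclusions.

\section{Preliminaries and Problem Statement}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum norms, and $t_+=\max\{t,0\}$. The volume of the unit ball of $\R^{n-1}$ is $|\mathbb B^{n-1}|$. The letter $C$ denotes positive constants that may change between occurrences and do not depend on $\eta$, $\be$, or the unknown function.

\subsection{Extended Deterministic Learning}
Consider the single-input plant
\begin{equation}
 \dot x=Ax+B[u+f(x)],\qquad x\in\R^n,\quad n\ge2. \label{plant}
\end{equation}
Let $\Lambda$ be any translate of $h\Z^n$ and let $\Omega$ be a fixed compact region. The regressor $S$ has entries
\begin{equation}
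 S_c(x)=e^{-\|x-c\|^2/\eta^2},\qquad c\in\Lambda\cap\Omega. \label{rbf}
\end{equation}
The overlap $\rho=\eta/h$ is fixed, so that $\sum_c\|\nabla^jS_c(x)\|\le C_j\eta^{-j}$ for $j\ge0$. We assume:

\emph{(A1)} $(A,B)$ is stabilizable and $B\ne0$.

\emph{(A2)} $f$ is smooth and $f=W^{*T}S+\eps$, with $\|W^*\|\le1$ and $|\eps|\le\be$ on $\Omega$.

The EDL scheme \cite{EDL} passes $S(x)$ and $f(x)$ through the filter $1/(s+\lambda_f)$ with zero initial state. The outputs $S_f$ and $y_f$ are computable from $x$ and $u$, and $|y_f-W^{*T}S_f|\le\be/\lambda_f$. The integrals $M=\int S_fS_f^Tdt$ and $Q=\int S_fy_f\,dt$ are accumulated from time $t_a\ge0$ and frozen at time $t_b$. With $P\succ0$ solving $A^TP+PA-PBB^TP+I=0$, the controller and learner are
\begin{equation}
 u=-k_cB^TPx-\widehat W^TS(x),\qquad
 \dot{\widehat W}=\gamma\big[S(x)x^TPB-\sigma\widehat W-\kappa(M\widehat W-Q)\big], \label{edl}
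\end{equation}
with positive gains. A set $\zeta$ of neurons satisfies local FTE if the principal submatrix $M_{\zeta\zeta}$ of $M(t_b)$ is positive definite. We put $\widetilde W=\widehat W-W^*$.

\subsection{Problem Statement}
Let $X=\{x(t):t\ge0\}\subset\Omega$ be the experienced set. The weight changes that the approximation error can conceal form the set
\[
 \mathcal W=\Big\{w:\ \|w\|\le1,\ \sup_{x\in X}|w^TS(x)|\le\be\Big\}.
\]
The problem is to determine
\[
 E_c=\max_{w\in\mathcal W}|w_c|,\qquad E(\xi)=\max_{w\in\mathcal W}|w^TS(\xi)|.
\]

By the standard argument of optimal recovery \cite{MR}, these are the best possible errors. The record of $x$ and $u$ determines $f$ on $X$. Any $W$ with $\|W\|\le1$ that fits these values within $\be$ has $(W-W^*)/2\in\mathcal W$, so its errors are at most $2E_c$ and $2E(\xi)+\be$.

Conversely, suppose that $X$ is generated by a function $f_0$ satisfying (A2) with both bounds halved. Let $\operatorname{sat}$ be smooth, equal to the identity on $[-\be,\be]$, and bounded by $2\be$. For $w\in\mathcal W$, the two functions
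\[
 f_0\pm\tfrac14\big[w^TS-\operatorname{sat}(w^TS)\big]
\]
satisfy (A2) and agree with $f_0$ on $X$. They therefore produce the same closed-loop record. Hence every learner has worst-case errors at least $E_c/4$ for $W_c^*$ and $E(\xi)/4-\be/2$ for $f(\xi)$.

All asymptotic statements refer to the regime
\begin{equation}
 \eta\to0,\qquad \be\to0,\qquad L:=\log(1/\be)\le\log^a(1/\eta), \label{regime}
\end{equation}
where $a\ge2$ is an arbitrary fixed number. This includes $\be=\eta^j$ for every fixed $j>0$.

\section{Main Results}
Two conditions describe the trajectory near the point of interest.

\textbf{Definition 1 (generic direction):}
A unit vector $v$ is \emph{generic} if for every $\tau>1/(n-1)$ there is $C$ such that
\begin{equation}
 \|k-(k^Tv)v\|\ge C^{-1}\|k\|^{-\tau},\qquad |k^Tv|\ge C^{-1}\|k\|^{-n},\qquad k\in\Z^n\setminus\{0\}. \label{generic}
\end{equation}

Almost every direction is generic, by the Borel--Cantelli lemma. Indeed, for a given $k$ the two inequalities fail on sets of measure $O(\|k\|^{-(1+\tau)(n-1)})$ and $O(\|k\|^{-n-1})$, and both bounds are summable.

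\textbf{Definition 2 (smooth passage):}
Let $\varphi$ be a fixed injective real-analytic arc on a compact interval around $0$, with $\varphi(0)=p\in\operatorname{int}\Omega$ and unit tangent $\varphi'(0)=v$. The trajectory \emph{passes smoothly through $p$ in direction $v$} if every point of the arc is within $C\eta\be$ of $X$, and every point of $X$ in a fixed neighborhood of $p$ is within $C\eta\be$ of the arc.

Write each point, and in particular each center, as $\xi=p+\eta(s_\xi v+\xi^\perp)$ with $\xi^\perp\perp v$, and put $d_\xi=\|\xi^\perp\|$. The average number of centers per unit of $s$ in the tube $d\le r$ is
\[
 N(r)=\rho^n|\mathbb B^{n-1}|\,r^{n-1}.
\]
The \emph{learning radius} is the solution $R>0$ of
\begin{equation}
 R^2+\frac{\pi^2}{4}N(R)^2=\log\frac1{\be}. \label{radius}
\end{equation}
Explicitly,
\[
 R^2=\frac{L}{1+\pi^2\rho^4}\quad(n=2),\qquad
 R^2\sim\Big(\frac{4L}{\pi^2\rho^{2n}|\mathbb B^{n-1}|^2}\Big)^{1/(n-1)}\quad(n\ge3).
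\]

\textbf{Theorem 1 (accuracy limit):}
Suppose that the trajectory passes smoothly through $p$ in a generic direction, and fix $d_0>0$. In the regime \eqref{regime}, the following hold uniformly over centers $c$ and points $\xi$ in the region $|s|\le R$, $d\le2R$:
\begin{align*}
 \text{(i)}\quad&\log E_c=-(R^2-d_c^2)_++o(R^2);\\
 \text{(ii)}\quad&\log E(\xi)=-(R-d_\xi)_+^2+o(R^2)\qquad\text{if }d_\xi\ge d_0.
\end{align*}
Both statements remain true if $\|w\|$ is replaced by $\|w\|_1$ or $\|w\|_\infty$ in the definition of $\mathcal W$.

\emph{Proof:}
Fix $\delta\in(0,1/10)$, on which constants may depend. The letter $H$ denotes a quantity $\exp(CR^{1/a}\log R)$, where $C$ may change between occurrences. Since $L\asymp R^{2n-2}$, powers of $L$ are absorbed in $H$. By \eqref{regime}, $\log(1/\eta)\ge R^{2/a}$. Thus
\[
 \eta H\to0,\qquad \log H=o(R).
\]
In Steps 1--5, $r\in[R/2,2R]$ is arbitrary, and
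\[
 Z=\{c\in\Lambda:d_c\le r\},\qquad \nu_\pm=(1\pm3\delta)\pi N(r)=O(\sqrt L),\qquad g(s)=e^{-s^2}.
\]

\emph{Step 1: distribution of the projected centers.}
Two distinct centers in $Z$ with $|s_c-s_{c'}|\le1$ differ by $hk$ with $\|k\|\le Cr$. By \eqref{generic}, the numbers $s_c$, $c\in Z$, are therefore separated by at least $C^{-1}r^{-n}$.

We claim that every interval of length $\ell=r^{1/a}/N(r)$ contains $(1+o(1))r^{1/a}$ of them, uniformly in its position. The points $(s_c/\ell,c^\perp/r)$, $c\in\Lambda$, form a translated lattice of density $r^{1/a}/|\mathbb B^{n-1}|$. Its dual vectors are
\[
 \rho\big(\ell\,k^Tv,\ r(k-(k^Tv)v)\big),\qquad k\in\Z^n.
\]
A nonzero dual vector of bounded length would have $\|k\|\le Cr^{n-1-1/a}$ and $\|k-(k^Tv)v\|\le C/r$. For large $r$, this contradicts \eqref{generic} with $\tau<1/(n-1-1/a)$. So the length of the shortest nonzero dual vector tends to infinity.

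By Poisson summation, the sum of a fixed smooth compactly supported function over the lattice, divided by the density, tends to its integral, uniformly over translations. Approximating the indicator of $[0,1]\times\mathbb B^{n-1}$ from above and below proves the claim.

\emph{Step 2: interpolation and sampling.}
Let $Z'$ be $Z$ with at most one point removed. We construct entire functions $\psi_c$ ($c\in Z$) and $\chi_c$ ($c\in Z'$) such that, for $t\in\mathbb C$,
\begin{gather}
 |\psi_c(t)|,\ |\chi_c(t)|\le H\exp\big(\nu_+|\im t|-\sqrt{|t-s_c|}\big), \label{decay}\\
 \psi_c(s_{c'})=\mathbf 1_{c=c'}\quad(c'\in Z),\qquad
 e^{i\omega t}=\sum_{c\in Z'}\chi_c(t)e^{i\omega s_c}\quad(|\omega|\le\nu_-). \label{cardinal}
\end{gather}

Partition $\R$ into intervals of length $\ell$. For $\psi_c$, add points at midpoints of largest gaps until each interval contains exactly $m=\lfloor(1+\delta)r^{1/a}\rfloor$ points. For $\chi_c$, discard points until each contains exactly $m=\lceil(1-\delta)r^{1/a}\rceil$, and set $\chi_c=0$ for discarded points. In either case, dilation by $m/\ell$ gives an increasing sequence $(\lambda_k)_{k\in\Z}$ with $|\lambda_k-k|\le m$ and gaps at least $q=r^{-C}$. Define
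\[
 G_k(z)=\lim_{J\to\infty}\prod_{0<|j-k|\le J}\frac{z-\lambda_j}{\lambda_k-\lambda_j}.
\]

To estimate $G_k$, translate and reindex so that $k=0$, $\lambda_0=0$, and $|\lambda_j-j|\le2m$. For nonreal $z$ and $j\ne0$,
\[
 \log|1-z/\lambda_j|-\log|1-z/j|=\int_j^{\lambda_j}\operatorname{Re}\frac{z}{y(y-z)}\,dy.
\]
The intervals of integration avoid $(-q,q)$ and overlap at most $4m+1$ times. For $|\im z|\ge1$, we have $\int_{|y|\ge q}|z|\,|y(y-z)|^{-1}dy\le C\log((2+|z|)/q)$. Comparison with the product for $\sin(\pi z)/(\pi z)$ gives the two-sided estimate
\begin{equation}
 \log|G_k(z)|=\pi|\im z|+O\Big(m\log\frac{2+|z-\lambda_k|}{q}\Big),\qquad|\im z|\ge1. \label{product}
\end{equation}
The zeros of $G_k$ are real, so $|G_k|$ increases with $|\im z|$, and the upper bound holds everywhere.

Let $\Theta(z)=\prod_{j\ge1}\sin(a_jz)/(a_jz)$, where $a_j$ is proportional to $j^{-3/2}$ and $\sum a_j=\pi\delta$. Each factor has modulus at most $e^{a_j|\im z|}\min\{1,|a_jz|^{-1}\}$, so
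\[
 |\Theta(z)|\le C\exp\big(\pi\delta|\im z|-|z|^{2/3}/C\big).
\]
Take $G_k(z)\Theta(z-\lambda_k)$, with the dilation undone, as $\psi_c$ or $\chi_c$. Since $m\log(m/q)\le CR^{1/a}\log R$, these functions satisfy \eqref{decay} and the first identity in \eqref{cardinal}.

For the second identity, work in the dilated variable. Let $G(z)=(z-\lambda_0)G_0(z)$ and $|\omega|\le(1-\delta)\pi$. For $t$ outside the sequence, integrate
\[
 \frac{e^{i\omega z}\,\Theta(t-z)}{(z-t)G(z)}
\]
over expanding squares, symmetric about the real axis, whose vertical sides pass midway between consecutive $\lambda_k$. On the parts of these sides with $|\im z|\le1$, separation gives $|G(z)|\ge C_q^{-1}|G(\operatorname{Re}z+i)|$. By \eqref{product}, the integrals tend to zero. The residue theorem yields $e^{i\omega t}=\sum_kG_k(t)\Theta(t-\lambda_k)e^{i\omega\lambda_k}$, which extends to all $t$ by continuity. As $(1-\delta)\pi m/\ell\ge\nu_-$, this proves \eqref{cardinal}.

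Two consequences will be used. First, $\phi_c(s)=\pi^{-1}\int_\R\psi_c(s+iy)e^{-y^2}dy$ satisfies
\begin{equation}
 |\phi_c(s)|\le He^{\nu_+^2/4-\sqrt{|s-s_c|}},\qquad \int_\R\phi_c(s)g(s-t)\,ds=\psi_c(t)\quad(t\in\mathbb C). \label{dual}
\end{equation}
The bound follows from \eqref{decay}. For the identity, $\psi_c$ is bandlimited by the Paley--Wiener theorem, and the two integrations multiply $e^{i\omega t}$ by $e^{\omega^2/4}/\sqrt\pi$ and by its reciprocal.

Second, for real $s,s_0$ and complex $t$ with $|t-s_0|\le1/L$,
\begin{equation}
 \Big|g(s-t)-\sum_{c\in Z',\ |s_c-s_0|\le L^4}\chi_c(t)g(s-s_c)\Big|\le He^{-\nu_-^2/4}. \label{sample}
\end{equation}
To see this, insert $g(s-t)=(2\sqrt\pi)^{-1}\int e^{-\omega^2/4+i\omega(t-s)}d\omega$. For the untruncated sum, the frequencies $|\omega|\le\nu_-$ cancel by \eqref{cardinal}, and the others contribute at most $He^{-\nu_-^2/4}$. By \eqref{decay}, truncation costs at most $He^{-L^2}$.

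\emph{Step 3: the effect of curvature.}
Put $g_c(s)=e^{d_c^2}S_c(\varphi(\eta s))$. For the straight arc $\varphi(s)=p+sv$, this equals $g(s-s_c)$. We show that in general, if $|s_c|,d_c\le L^9$, there is a complex measure $\mu_c$ on the circle $|t-s_c|=1/L$, of total variation at most $\eta H$, such that
\begin{equation}
 g_c(s)=g(s-s_c)+\int g(s-t)\,d\mu_c(t)+O(e^{-L^2}),\qquad -L^9\le s\le L^9. \label{curve}
\end{equation}
All these centers belong to $\Omega$, since $\eta L^9\to0$.

By analyticity, $\varphi(\eta s)=p+\eta(sv+\Delta(s))$ with $\|\Delta(s)\|\le C\eta|s|^2$ for complex $|s|\le5L^9$. Expanding the square in \eqref{rbf} gives $g_c(s_c+y)=g(y)(1+\Psi(y))$. Here $\Psi$ is holomorphic on $|y|\le U:=4L^9$ and is bounded there by $b:=C\eta L^{27}\le1$. Its Taylor coefficients are at most $bU^{-k}$ in modulus.

Let $\Psi_J$ be the Taylor polynomial of degree $J=\lceil L^2\rceil$. For real $|y|\le U/2$,
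\[
 g(y)|\Psi(y)-\Psi_J(y)|\le2g(y)(|y|/U)^{J+1}\le2e^{-L^2},
\]
as one sees by treating $|y|\le L$ and $|y|>L$ separately. The Hermite polynomials $\mathsf H_j$ satisfy
\[
 y^k=\frac{k!}{2^k}\sum_{0\le i\le k/2}\frac{\mathsf H_{k-2i}(y)}{i!\,(k-2i)!},\qquad
 g(y-t)=g(y)\sum_{j\ge0}\mathsf H_j(y)\frac{t^j}{j!}.
\]
The first identity gives $\Psi_J=\sum_{j\le J}b_j\mathsf H_j$ with $|b_j|\le bU^{-j}e^{J^2/U^2}\le2bU^{-j}$. The second gives
\[
 g(y)\Psi_J(y)=\frac1{2\pi i}\oint_{|t|=1/L}g(y-t)\sum_{j\le J}\frac{b_j\,j!}{t^{j+1}}\,dt.
\]
This measure has total variation at most $2b\sum_j(JL/U)^j\le4b$, which proves \eqref{curve}.

\emph{Step 4: recovery of a weight.}
Let $\mathcal T(w)=\sup_{|s|\le L^9}|w^TS(\varphi(\eta s))|$. We claim that, if $\|w\|_\infty\le1$, then
\begin{equation}
 |w_c|\le He^{d_c^2}\big(e^{-r^2}+e^{\nu_+^2/4}\mathcal T(w)\big),\qquad d_c\le r,\quad|s_c|\le L^8. \label{recover}
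\end{equation}

Put $\alpha_c=w_ce^{-d_c^2}$. For $c\in Z$ with $|s_c|\le2L^8$, define
\[
 F(s)=\sum_{c'}\alpha_{c'}\Big[g(s-s_{c'})+\int g(s-t)\,d\mu_{c'}(t)\Big],
\]
where the sum is over $d_{c'}\le L^4$ and $|s_{c'}-s_c|\le2L^4$. Then $|F|\le H$ on $\R$. By \eqref{curve} and the Gaussian decay of the omitted neurons, $|F(s)|\le\mathcal T(w)+He^{-L^2}$ for $|s-s_c|\le L^4$. Integrating against $\phi_c$ and using \eqref{dual}, we obtain
\[
 \Big|\sum_{c'}\alpha_{c'}\Big[\psi_c(s_{c'})+\int\psi_c\,d\mu_{c'}\Big]\Big|\le He^{\nu_+^2/4}\big(\mathcal T(w)+e^{-L^2}\big).
\]
The terms with $d_{c'}>r$ contribute at most $He^{-r^2}$. For $c'\in Z$, the bracket is $\mathbf 1_{c=c'}+O(\eta H)$. There are at most $H$ terms and $\eta H\to0$, so
\[
 |\alpha_c|\le H\big(e^{-r^2}+e^{\nu_+^2/4}\mathcal T(w)\big)+e^{-1}\max\{|\alpha_{c'}|:c'\in Z,\ |s_{c'}-s_c|\le2L^4\}.
\]
Iterate this inequality $\lceil r^2\rceil$ times, starting from $|s_c|\le L^8$. The index moves by $O(L^5)$ in $s$, and $|\alpha_{c'}|\le1$ at the last stage. This proves \eqref{recover}.

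\emph{Step 5: concealment of a weight.}
Let $c_*$ be any center with $|s_{c_*}|,d_{c_*}\le L$. We construct a real vector $\beta$, supported on $\{c_*\}\cup\{c\in Z:|s_c|\le L^7\}$, such that
\begin{equation}
 \beta_{c_*}=1,\qquad\|\beta\|_1\le H,\qquad\sup_{|s|\le L^9}\Big|\sum_c\beta_cg_c(s)\Big|\le He^{-\nu_-^2/4}. \label{hide}
\end{equation}

Take $Z'=Z\setminus\{c_*\}$. By \eqref{sample} with $t=s_0=s_{c_*}$, there is a vector $\beta^0$ that satisfies \eqref{hide} with $g(s-s_c)$ in place of $g_c(s)$. To correct for curvature, set $K_{c'c}=\int\chi_{c'}\,d\mu_c$ if $c'\in Z'$ and $|s_{c'}-s_c|\le L^4$, and $K_{c'c}=0$ otherwise. The columns of $K$ have sum norm at most $\eta H\le e^{-1}$. For any $\beta$ with the stated support, \eqref{curve} and \eqref{sample} give
\[
 \sum_c\beta_cg_c(s)=\sum_c\big((I+K)\beta\big)_c\,g(s-s_c)+O\big(H\|\beta\|_1e^{-\nu_-^2/4}\big).
\]
Choose $\beta=\sum_{j=0}^J(-K)^j\beta^0$ with $J=\lceil L^2\rceil$. Then $\|\beta\|_1\le H$ and $\|(I+K)\beta-\beta^0\|_1\le He^{-L^2}$. The support satisfies $|s_c|\le L+(J+1)L^4\le L^7$. Row $c_*$ of $K$ is zero, so $\beta_{c_*}=1$. Taking real parts proves \eqref{hide}.

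\emph{Step 6: upper bounds.}
Suppose that $\|w\|_\infty\le1$ and $\sup_X|w^TS|\le\be$. The gradient of $w^TS$ is $O(1/\eta)$, so smooth passage gives $\mathcal T(w)\le C\be$. Take $r=R/(1+3\delta)$. Then $\nu_+\le\pi N(R)$, and \eqref{radius} gives $\be e^{\nu_+^2/4}\le e^{-R^2}$. By \eqref{recover},
\begin{equation}
 |w_c|\le He^{-(r^2-d_c^2)_+},\qquad|s_c|\le L^8. \label{upperw}
\end{equation}
We have $S_c(\xi)\le e^{-(d_c-d_\xi)^2}$ and
\[
 (r^2-d_c^2)_++(d_c-d_\xi)^2\ge(r-d_\xi)_+^2.
\]
Sum over the $O(R^n)$ centers within $2R\eta$ of $\xi$. The other centers contribute $O(e^{-R^2})$, so
\begin{equation}
 |w^TS(\xi)|\le He^{-(r-d_\xi)_+^2}. \label{upperf}
\end{equation}

\emph{Step 7: lower bounds.}
If $w$ is supported in $|s_c|,d_c\le L^7$, then
\begin{equation}
 \sup_X|w^TS|\le\mathcal T(w)+C\be\|w\|_1. \label{transfer}
\end{equation}
Indeed, injectivity and $\varphi'(0)\ne0$ give $\|\varphi(y)-p\|\ge|y|/C$. Thus the points $\varphi(\eta s)$ with $|s|>L^9$ are at distance at least $\eta L^8$ from the support, as are the points outside the fixed neighborhood of $p$. At these points $|w^TS|\le\be\|w\|_1$. Passing from the arc to $X$ costs at most $C\be\|w\|_1$.

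Take $r=R/(1-3\delta)$, so that $\nu_-\ge\pi N(R)$. With $\beta$ and $H$ as in \eqref{hide}, put
\[
 w_c=\frac{\beta_c}{RH}\exp\big(d_c^2-\max\{r,d_{c_*}\}^2\big).
\]
Then $\|w\|_1\le1/R$ and $\mathcal T(w)\le\be/R$, so $w\in\mathcal W$ by \eqref{transfer}. Consequently,
\begin{equation}
 E_{c_*}\ge(RH)^{-1}e^{-(r^2-d_{c_*}^2)_+}. \label{lowerw}
\end{equation}

For (ii), write $d=d_\xi$ and $r_*=\max\{d,(1+\delta)r\}$. Choose $c_*$ with coordinates within $O(1)$ of $(s_\xi,r_*\xi^\perp/d)$. The quantity
\[
 e^{d_c^2}S_c(\xi)=\exp\big(2(\xi^\perp)^Tc^\perp-d^2-(s_c-s_\xi)^2\big)
\]
is at least $e^{2dr_*-d^2-C(1+d)}$ for $c=c_*$, and at most $e^{2dr-d^2}$ for $c\in Z$. Since $d\ge d_0$, $r_*-r\ge\delta r$, and $\log H=o(R)$, the term $c_*$ in $w^TS(\xi)$ exceeds twice the sum of the moduli of all other terms. Therefore
\begin{equation}
 E(\xi)\ge\exp\big(-(r_*-d)^2-O(R)\big). \label{lowerf}
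\end{equation}

Since $\delta$ is arbitrary, \eqref{upperw}, \eqref{upperf}, \eqref{lowerw}, and \eqref{lowerf} prove (i) and (ii). The upper bounds used only $\|w\|_\infty\le1$, and the vectors constructed for the lower bounds have $\|w\|_1\le1$. This gives the last assertion. \hfill$\square$

We next turn to the EDL closed loop. Because the uncertainty is matched, high feedback gain makes the transient almost independent of $f$, as in the singular-perturbation analysis of \cite{YKU}. The limiting transient is
\[
 x_*(t)=e^{\Pi At}\Pi x(0),\qquad\Pi=I-\frac{BB^TP}{B^TPB}.
\]
After $t_b$, the learner performs regularized least squares with parameter $\sigma/\kappa$. We choose this parameter by Miller's rule \cite{Miller}.

\textbf{Theorem 2 (optimality of high-gain EDL):}
Consider \eqref{plant} and \eqref{edl} under (A1), (A2), and \eqref{regime}. Fix $\gamma,\sigma,\lambda_f,t_a,t_b$ and $x(0)$ with $\Pi x(0)\ne0$. Let $\widehat W(0)=0$, and let $\Omega$ contain a sufficiently large ball about the origin, depending only on these fixed data and $A,B$. Choose
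\[
 \kappa=\sigma/\be^2,\qquad k_c\ge1/(\eta\be^2).
\]
Suppose that $t_0\in(t_a,t_b)$ and that the direction $v$ of $\dot x_*(t_0)$ is generic. Then, uniformly over $f$:

(i) $x$ and $\widehat W$ are bounded by a constant, and the trajectory passes smoothly through $p=x_*(t_0)$ in direction $v$, so Theorem~1 applies.

If also $\log(1/\eta)=o(L)$, then:

(ii) for $c$ and $\xi$ as in Theorem~1, EDL attains the accuracy limit:
\[
 \limsup_{t\to\infty}|\widetilde W_c(t)|\le e^{o(R^2)}E_c,\qquad
 \limsup_{t\to\infty}|f(\xi)-\widehat W(t)^TS(\xi)|\le e^{o(R^2)}E(\xi);
\]

(iii) the set $\zeta=\{c:d_c\le R,\ |s_c|\le L^7\}$ satisfies local FTE, with $\lambda_{\min}(M_{\zeta\zeta})=\be^{\,2+o(1)}$.

\emph{Proof:}

\emph{Step 1: bounds independent of $k_c$ and $\kappa$.}
Put $x_B=B^TPx$ and $D=Q-MW^*$. As in \cite{EDL}, the function $V=x^TPx+\|\widetilde W\|^2/\gamma$ satisfies
\[
 \dot V=-\|x\|^2-(2k_c-1)x_B^2+2x_B\eps-2\sigma\widetilde W^T\widehat W-2\kappa\widetilde W^TM\widetilde W+2\kappa\widetilde W^TD.
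\]
While $x\in\Omega$, Young's inequality under the integral defining $D$ gives
\[
 2\widetilde W^TD\le\widetilde W^TM\widetilde W+(t_b-t_a)\be^2/\lambda_f^2.
\]
Since $\kappa\be^2=\sigma$ and $k_c\ge1$, it follows that
\[
 \dot V\le-\|x\|^2-\sigma\|\widetilde W\|^2+1+\sigma+\sigma(t_b-t_a)/\lambda_f^2.
\]
Hence $V\le C$, with $C$ independent of $\Omega$. If $\Omega$ is large enough, the state never leaves it.

\emph{Step 2: smooth passage.}
By Step 1, $\dot x_B=-k_c(B^TPB)x_B+O(1)$, so $|x_B|\le C(e^{-k_ct/C}+1/k_c)$. Since $\Pi B=0$,
\[
 \frac{d}{dt}\Pi x=\Pi A\,\Pi x+O(|x_B|).
\]
On the range of $\Pi$, which is $\ker B^TP$, the Riccati equation shows that solutions of $\dot z=\Pi Az$ satisfy $\frac d{dt}z^TPz=-\|z\|^2$. This system is thus exponentially stable. We obtain $\|\Pi x-x_*\|\le C/k_c$ for all $t\ge0$, and $\|x-x_*\|\le C/k_c$ for $t\ge t_0/2$.

The function $x_*^TPx_*$ has a strictly negative derivative, so $x_*$ is injective and $\dot x_*\ne0$. Fix a compact interval $I_0\subset(\max\{t_a,t_0/2\},t_b)$ around $t_0$. If $x(t)$ is close enough to $p=\Pi p$, then $x_*(t)$ is close to $p$, and monotonicity forces $t\in I_0$. This proves (i), with $\varphi$ an affine reparameterization of $x_*|_{I_0}$.

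\emph{Step 3: inversion of the filter.}
From now on, $M=M(t_b)$ and $\eta=\be^{\,o(1)}$. Let $\vartheta\in[0,1]$. We show that
\begin{equation}
 \|w\|\le C,\quad w^TMw\le C\be^{\,2+2\vartheta}\quad\Longrightarrow\quad\mathcal T(w)\le\be^{\,1+\vartheta-o(1)}. \label{filter}
\end{equation}
Let $Y$ solve $\dot Y+\lambda_fY=w^TS(x_*)$ on $I_0$ and equal $w^TS_f$ at the left endpoint. By Step 2, $|Y-w^TS_f|\le C/(\eta k_c)\le C\be^2$. Hence the $L^2$ norm of $Y$ on $I_0$ is at most $C\be^{\,1+\vartheta}$. Its Sobolev norm of order $j$ is at most $C_j\eta^{-j}$. Sobolev interpolation and embedding give
\[
 \|Y\|_{C^1(I_0)}\le C_j\,\eta^{-2}\,\be^{\,(1+\vartheta)(1-2/j)},\qquad j\ge3.
\]
Since $j$ is arbitrary, the equation for $Y$ yields \eqref{filter}.

\emph{Step 4: accuracy of the learned weights.}
The vector $W_\infty=(M+\be^2I)^{-1}Q(t_b)$ minimizes
\[
 \int_{t_a}^{t_b}(y_f-W^TS_f)^2dt+\be^2\|W\|^2.
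\]
At $W^*$ this functional is at most $C\be^2$. Thus $w=W_\infty-W^*$ satisfies $\|w\|\le C$ and $w^TMw\le C\be^2$, and \eqref{filter} gives $\mathcal T(w)\le\be^{\,1-o(1)}$.

Apply \eqref{recover} to $w/C$ with $r=R/(1+4\delta)$. For this radius,
\[
 r^2+\nu_+^2/4\le\Big(\frac{1+3\delta}{1+4\delta}\Big)^2L,
\]
so $e^{\nu_+^2/4}\mathcal T(w)\le e^{-r^2}$ eventually. Hence $w$ satisfies \eqref{upperw} and \eqref{upperf} with this $r$. For $t\ge t_b$,
\[
 \frac d{dt}(\widehat W-W_\infty)=-\gamma(\sigma I+\kappa M)(\widehat W-W_\infty)+\gamma S(x)x_B,
\]
so $\limsup\|\widehat W-W_\infty\|\le C/k_c\le\be\le e^{-R^2}$. As $\delta$ is arbitrary, comparison with Theorem~1 proves (ii).

\emph{Step 5: the excitation level.}
Apply \eqref{hide} with $r=R$ and a center satisfying $|s_{c_*}|\le C$ and $R-C\le d_{c_*}\le R$. The vector $w_c=\beta_ce^{d_c^2-R^2}$ is supported in $\zeta$, and $e^{-CR}\le\|w\|\le\|w\|_1\le H$. By \eqref{transfer}, $\sup_X|w^TS|\le H\be^{\,(1-3\delta)^2}$. The same bound holds for $w^TS_f$. Since $\delta$ is arbitrary, $\lambda_{\min}(M_{\zeta\zeta})\le\be^{\,2-o(1)}$.

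Conversely, fix $\vartheta\in(0,1)$ and suppose that a unit vector $w$ supported in $\zeta$ has $w^TMw\le\be^{\,2+2\vartheta}$. Take $r=(1+\delta)R$, with $\delta$ so small that $r^2+\nu_+^2/4\le(1+\vartheta/2)L$. By \eqref{filter} and \eqref{recover}, $|w_c|\le He^{-2\delta R^2}$ for all $c\in\zeta$. Since $\zeta$ has at most $H$ elements, this contradicts $\|w\|=1$ for large $R$. This proves (iii). \hfill$\square$

\textbf{Remark 1:}
Theorem~1 depends only on the set $X$. It therefore applies equally to a periodic orbit that satisfies its hypotheses. Repeating the same arc, or traversing it more slowly, does not improve the worst-case accuracy.

\textbf{Remark 2:}
The first neurons outside the tube have activation about $e^{-R^2}$, which is far larger than the excitation level $\be^{\,2+o(1)}$ of $\zeta$. Enlarging $\zeta$ can only lower that level. Theorem~2(ii) is therefore not explained by a small ratio of remote activation to excitation level, the mechanism used in \cite{EDL}. Instead, the weakly excited directions put very little weight on the neurons near the axis of the tube, as \eqref{upperw} shows.

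\textbf{Remark 3:}
The optimality in Theorem~2 is among learners that use the same record. Trajectories that oscillate on the scale of the lattice, because of probing or moderate feedback gain, need not satisfy Definition~2, and no claim is made for them. The gains in Theorem~2 are very large and are not proposed as practical values. Also, at fixed overlap, a small $\be$ is an assumption on $f$ and does not follow from refining the lattice \cite{MS}.

\section{Illustrative Example}
Consider the double integrator of \cite{EDL},
\[
 \dot x_1=x_2,\qquad\dot x_2=u+f(x),\qquad x(0)=[2.15\ \ {-1.10}]^T,
\]
with $f$ satisfying (A2). Here $B^TP=[1\ \ \sqrt3]$, so $x_*$ runs along the line $x_1+\sqrt3x_2=0$. For nonzero integer vectors, $|k_1^2-3k_2^2|\ge1$, and hence $|k_1\pm\sqrt3k_2|\ge1/(2\|k\|)$. The same holds with $k_1$ and $k_2$ exchanged. Both inequalities in \eqref{generic} follow, so the direction is generic at every point of the limiting transient.

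The optimal error of a weight at bounded distance $d_c$ is $\be^{\,\theta+o(1)}$, with the following exponents.
\begin{center}
\begin{tabular}{c|ccc}
overlap $\rho=\eta/h$ & $0.40$ & $0.56$ & $1.00$\\ \hline
$\theta=1/(1+\pi^2\rho^4)$ & $0.798$ & $0.507$ & $0.092$
\end{tabular}
\end{center}
Under the convention \eqref{rbf}, the middle column is the overlap $0.28/0.5$ used in \cite{EDL}. At that overlap, about half of the correct digits available on the trajectory can be guaranteed for the weights and for the model beside the trajectory. When the width equals the spacing, the fraction is below one tenth. These are limiting exponents, not error estimates for the $63$-neuron simulation of \cite{EDL}.

Some condition on the direction is necessary. If $X$ lies on a line parallel to a coordinate axis, two adjacent centers $c,c'$ have $s_c=s_{c'}$. Then $e^{d_c^2}S_c-e^{d_{c'}^2}S_{c'}$ vanishes on $X$, and $E_c$ stays bounded away from zero for bounded $d_c$.

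\section{Conclusion}
For fine Gaussian lattices and smooth passages in generic directions, the learning radius \eqref{radius} determines the optimal weight and model errors to leading exponential order. The best local accuracy is an explicit power of the approximation error with two states, and is worse than every power with three or more. When the approximation error is below every power of the neuron width, high-gain EDL attains this accuracy without an assumed excitation condition. The corresponding limit for moderate feedback gains remains open.

\end{document}
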